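\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\begin{frontmatter}

\title{Generic Identifiability of a Linearised Pseudo-2D Battery Model with Unknown Active Materials from Voltage and Ohmic Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identifiability results for electrochemical battery models usually prescribe the particle dynamics. Here, the fully coupled, linearised Doyle-Fuller-Newman model, with uniform layers and ideal double layers, is analysed with the faradaic admittance of each electrode left as an unknown function. This covers particles of any shape and size distribution. For an open, full-measure set of the thirteen transport parameters, the impedance determines all thirteen, up to exchanging the electrodes. It need not determine the materials: if both have a sufficiently broad relaxation spectrum, an infinite-dimensional family of cells has exactly the same impedance. The missing information is held by a second signal at the same two terminals, the response of the ohmic resistance to the current. For the same set of parameters, whenever this response is not identically zero, it and the impedance determine both admittances, up to the same exchange. The small-signal internal potentials then follow from exact data with no reference electrode and no particle model. For materials described by one surface potential, with the other model laws fixed, uniqueness extends to every Volterra kernel of unknown nonlinear particle dynamics.
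\end{abstract}

\end{frontmatter}

\section*{Introduction}

Fast charging and ageing diagnosis both depend on what each electrode of a Li-ion cell is doing, but a commercial cell has only two terminals. The usual ways to separate the electrodes are to dismantle the cell, to insert a reference electrode, or to fit the Doyle-Fuller-Newman (DFN) model (\cite{dfn}) to terminal data. Only the last is non-invasive. However, it treats each active material as a set of identical Fickian spheres, whereas real electrodes are blends of irregular particles of many sizes. It is therefore important to know whether a fitted split between anode and cathode comes from the data or from the particle model.

This is a question of structural identifiability (\cite{bellman}). \cite{bizeray} answered it for the linearised single particle model with known open circuit potentials (OCPs), \cite{dd} expressed the impedance of a decoupled DFN model through 21 parameter groups, and \cite{couto} studied the electrolyte subsystem. Grouped parameters have been fitted for the DFN model (\cite{khalik}) and for its reductions (\cite{hall24,gum}), and \cite{laue} examined practical identifiability using three-electrode data. Size distributions were included in the impedance by \cite{meyers} and estimated numerically for one electrode by \cite{song}. The closest idea to the one used here comes from second-harmonic spectroscopy (\cite{murbach,ji}), where the electrodes add in the linear response and subtract in the quadratic one. \cite{kirk} used this to improve the structural identifiability of a single particle model. These identifiability analyses all assume a particle law with finitely many unknowns.

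\cite{dd} set the goal of parametrising the DFN model with little prior knowledge of the cell, and decoupled it because the coupled impedance (\cite{sikha}) was too complicated to analyse. This paper keeps the coupling and removes the particle law. For the linearised model with uniform layers and ideal double layers, the following is proved.
\begin{itemize}
\item For generic transport parameters, the impedance $Z$ determines those parameters, up to exchanging the electrodes, whatever the materials are (Theorem~\ref{thm:main}(a)).
\item For materials with broad relaxation spectra, $Z$ does not determine the two electrode admittances. For Randles materials it does not even determine the two OCP slopes (Theorem~\ref{thm:twins}).
\item Let $W$ be the transfer function from the current to the ohmic resistance. For generic transport parameters and $W\not\equiv0$, the pair $(Z,W)$ determines both admittances and the whole small-signal internal response, up to the same exchange (Theorem~\ref{thm:main}(b)).
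\end{itemize}
The mechanism behind the last result is as follows. Each material shapes the reaction distribution in its own electrode. This shapes the salt profile, which in turn changes the ohmic resistance. Under the uniform reaction approximation the first link is cut, and $W$ says nothing about the materials. Section~\ref{sec:nl} gives consequences for OCPs, size distributions and nonlinear particle dynamics.

\section*{Notation}

The anode, separator and cathode are indexed by $k=1,2,3$ and rescaled to $\Omega_k=(k-1,k)$. A coefficient without an index takes its value in the layer concerned. The open right half-plane is $\HH$. The Laplace variable is written $s=q^2$ with $q\in\HH$, so $s$ ranges over $\mathbb C\setminus(-\infty,0]$. A \emph{band} is a non-empty open interval of the positive imaginary $s$-axis. The imaginary unit is $\mathrm i$, a subscript $x$ denotes a derivative, and a star marks the quantities of a second cell.

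\section{Problem formulation}

Let $I$ be the discharge current, $i$ the electrolyte current, $c$ the salt concentration, $j$ the faradaic current, and $\phi=\phi_s-\phi_e$ the difference of the solid and electrolyte potentials. The cell-scale DFN equations with a double layer (\cite{ong}) are
\begin{subequations}\label{dfn}
\begin{align}
\partial_x\phi_s&=-\rho_k(I-i),\label{dfn1}\\
\partial_x i&=C_k\,\partial_t\phi+j,\label{dfn2}\\
\partial_x\phi_e&=-r_k(c)\,i+\partial_x m(c),\label{dfn3}\\
\varepsilon_k\partial_tc&=\partial_x\big(D_k(c)\partial_xc\big)+\frac{1-t_+}{F}\,\partial_xi .
\end{align}
\end{subequations}
The first two hold in the electrodes, and $i=I$ in the separator. Here $\rho_k$ and $r_k$ are the electronic and ionic resistances of a layer, $C_k$ is its double-layer capacitance, $\varepsilon_k$ its pore volume and $D_k$ its diffusive conductance. Also, $m$ is the diffusion potential, $t_+$ the transference number and $F$ Faraday's constant. At $x=0,3$, both $i$ and $c_x$ vanish. At $x=1,2$, the variables $i$, $\phi_e$, $c$ and $Dc_x$ are continuous. Three assumptions are made.

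\textbf{Assumption 1}: \textit{The cell is isothermal and each layer is uniform.} The constants $\rho_k$, $C_k$, $\varepsilon_k$, $1-t_+$ are positive, the functions $r_k$, $D_k$ are smooth and positive, and $m$ is smooth with $m'>0$.

\textbf{Assumption 2}: \textit{The cell is perturbed about a rest state} with $c=c_0$. Write $K=m'(c_0)$.

\textbf{Assumption 3}: \textit{Each material is a relaxation system with finite charge-transfer conductance.} That is, its linearised law is $j=y_k(s)\phi$, where
\begin{equation}\label{y}
y_k(s)=\int_{[0,\infty)}\frac{s}{s+\xi}\,d\nu_k(\xi),\qquad k\in\{1,3\},
\end{equation}
for an unknown positive measure $\nu_k$ of finite mass $g_k$.

Assumption 3 holds for Fickian particles of any shape with a decreasing OCP. Indeed, the perturbation $u$ of the local OCP inside a particle obeys $(s+\mathcal A)(\phi-u)=s\phi$. Here $\mathcal A\ge0$ is the diffusion operator with the Robin boundary condition given by the kinetics, which is self-adjoint in $L^2$ weighted by differential capacity. The current is
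\[
s\langle u,1\rangle=s\phi\,\langle\mathcal A(s+\mathcal A)^{-1}1,1\rangle .
\]
The spectral theorem gives \eqref{y}, with mass $\|\mathcal A^{1/2}1\|^2$ equal to the charge-transfer conductance of the surface. Summing over sizes, shapes or chemistries preserves this form. Conversely, a well-mixed sphere gives a point mass with $\xi$ inversely proportional to its radius, so any $\nu_k$ on $(0,\infty)$ describes some size distribution.

It will be convenient to use
\begin{equation}\label{P}
P_k(q)=\frac{y_k(q^2)}{q}=\frac12\sum_\pm\int\frac{d\nu_k(\xi)}{q\pm\mathrm i\sqrt\xi}.
\end{equation}
On $\HH$, $\re P_k\ge0$ and $|P_k|\le g_k/\re q$. By dominated convergence,
\begin{equation}\label{Pdecay}
P_k(\eta+\mathrm i\omega)\to0\quad\text{as }\omega\to\infty,\text{ for each }\eta>0 .
\end{equation}

\subsection{Voltage expression and ohmic resistance}

The voltage is $V=\phi_s(3)-\phi_s(0)-R_cI$, where $R_c\ge0$ is a contact resistance. In the electrodes, \eqref{dfn1} and \eqref{dfn3} give $i=(\rho I+(\phi+m)_x)/(\rho+r)$. Integrating \eqref{dfn3} across the cell then yields
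\begin{align*}
V&=\big[\phi+m\big]_0^3-\int_{\Omega_1\cup\Omega_3}\frac{r\,(\phi+m)_x}{\rho+r}\,dx-R_\Omega I,\\
R_\Omega&=R_c+\int_{\Omega_2}r(c)\,dx+\int_{\Omega_1\cup\Omega_3}\frac{\rho\, r(c)}{\rho+r(c)}\,dx .
\end{align*}
Since $\phi$ and $c$ are states, $-R_\Omega$ is the direct feedthrough from $I$ to $V$. Thus $R_\Omega(t)$ is the quantity that a current-interrupt or high-frequency resistance measurement is designed to return. It needs only the two terminals, and impedance measurement under load is an established technique (\cite{hall26}). It is treated here as a second output.

\subsection{The linearised model}

From here on $\phi$ and $m$ denote perturbations, and the groups of Table~\ref{tab} are used. Set
\[
Y_k=C_ks+y_k,\qquad \beta_k=\frac{\rho_k}{\rho_k+r_k},\qquad a=i+\frac{m_x}{d}.
\]
The linearisation of \eqref{dfn} in the Laplace domain, with $I=1$, is
\begin{subequations}\label{lin}
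\begin{align}
i_x&=Y\phi,&\phi_x&=(\rho+r)(i-\beta)+d(i-a),\label{lin1}\\
a_x&=s\gamma m,& m_x&=d(a-i).
\end{align}
\end{subequations}
Equation \eqref{lin1} holds in the electrodes and $i=1$ in $\Omega_2$. The functions $i,a,m$ are continuous, and $i=a=0$ at $x=0,3$.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|l}
\hline
Group & Layers & Meaning\\ \hline
$\rho_k$ & $1,3$ & Electronic resistance.\\
$r_k=r_k(c_0)$ & $1,3$ & Ionic resistance.\\
$C_k$ & $1,3$ & Double-layer capacitance.\\
$d_k=\frac{(1-t_+)K}{FD_k(c_0)}$ & $1,2,3$ & Salt diffusion resistance.\\
$\gamma_k=\frac{F\varepsilon_k}{(1-t_+)K}$ & $1,2,3$ & Salt capacitance.\\
$R_0=R_c+r_2(c_0)$ & & Series resistance.\\ \hline
\end{tabular}
\caption{The transport parameters $\theta\in(0,\infty)^{13}$.}
\label{tab}
\end{table}

Let $Z$ and $W$ be the transfer functions from $I$ to $-V$ and to $R_\Omega$. Adding the potential drops through the two solids and the separator gives
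\begin{equation}\label{Z}
Z=R_0-\big[\phi+m\big]_1^2+\int_{\Omega_1\cup\Omega_3}\rho(1-i)\,dx .
\end{equation}
The rest value of $R_\Omega$ is $R=R_0+\beta_1r_1+\beta_3r_3$. Its perturbation is $\sum_k\chi_k\int_{\Omega_k}m\,dx$, with $\chi_2=r_2'(c_0)/K$ and $\chi_k=\beta_k^2r_k'(c_0)/K$ for $k=1,3$. Since $a_x=s\gamma m$,
\begin{equation}\label{W}
sW=\lambda_1a(1)-\lambda_3a(2),\qquad\lambda_k=\frac{\chi_k}{\gamma_k}-\frac{\chi_2}{\gamma_2}.
\end{equation}
The gains $\lambda=(\lambda_1,\lambda_3)\in\mathbb R^2$ are also unknown.

\subsection{Structural identifiability}

A \emph{cell} is a tuple $(\theta,\lambda,y_1,y_3)$ with $y_1,y_3$ of the form \eqref{y}. Its \emph{mirror image} is obtained by exchanging the indices $1$ and $3$ in $\theta$ and $y$, and replacing $\lambda$ by $(-\lambda_3,-\lambda_1)$. Reflecting $x$ and changing the signs of $\phi$ and $m$ in \eqref{lin} shows that this preserves $Z$ and $W$.

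\begin{defn}
A cell is globally identifiable from $(Z,W)$ if the only cells with the same $Z$ and $W$ on a band are itself and its mirror image.
\end{defn}

In the usual case where every $r_k(c)$ is inversely proportional to one conductivity $\kappa(c)$,
\begin{equation}\label{label}
\lambda_1-\lambda_3=-\frac{\kappa'(c_0)}{K\kappa(c_0)}\left(\frac{\beta_1^2r_1}{\gamma_1}-\frac{\beta_3^2r_3}{\gamma_3}\right).
\end{equation}
If $\kappa'(c_0)$ and the bracket are non-zero, then $\lambda\neq0$. Mirroring preserves the left side of \eqref{label} and negates the bracket. In that case, knowing the sign of $\kappa'(c_0)$ is enough to tell the anode from the cathode.

\section{Impedance analysis of the coupled model}

The analysis starts from a form of Thomson's minimum dissipation principle. Write $Y_k=qX_k$, so that $X_k=C_kq+P_k\in\HH$, and regard $q,X_1,X_3$ as independent variables. For $i,a\in H_0^1(0,3)$ with $i=1$ on $\Omega_2$, let
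\begin{align}\label{G}
\mathcal G(i,a)={}&\int_{\Omega_1\cup\Omega_3}\Big(\frac{i_x^2}{X}+q(\rho+r)(i-\beta)^2\Big)dx\nonumber\\
&+\int_0^3\Big(\frac{a_x^2}{q\gamma}+qd(i-a)^2\Big)dx .
\end{align}

\begin{lem}\label{lem:var}
For $(q,X_1,X_3)\in\HH^3$, $\mathcal G$ has a unique stationary point. It depends holomorphically on these variables and gives the unique solution of \eqref{lin}. The stationary value is $G=q(Z-R)$, and $\re G\ge0$. For positive arguments, the stationary point is the real minimiser and $\partial G/\partial X_k<0$.
\end{lem}

\begin{pf}
The coefficients $q$, $1/q$ and $1/X_k$ have positive real parts, so the associated sesquilinear form is coercive. The Lax-Milgram theorem gives existence, uniqueness and holomorphy. With $\phi=i_x/Y$ and $m=a_x/(s\gamma)$, the Euler-Lagrange equations are \eqref{lin}, including the continuity of $m$. Integrating by parts at the stationary point gives
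\[
\mathcal G/q=-\big[\phi+m\big]_1^2-\int_{\Omega_1\cup\Omega_3}\rho(i-\beta)\,dx ,
\]
which is $Z-R$ by \eqref{Z}. The stationary point differs from its complex conjugate by an admissible variation. Hence each square in \eqref{G} may be replaced by a squared modulus without changing the value, and $\re G\ge0$. Finally, stationarity gives $\partial G/\partial X_k=-X_k^{-2}\int_{\Omega_k}i_x^2\,dx$, and $i$ is not constant on $\Omega_k$. \qed
\end{pf}

In particular, $Z$ and $W$ are holomorphic on $\mathbb C\setminus(-\infty,0]$, so they are determined by their values on any band.

\subsection{Low-frequency range: Electrode capacities}\label{sec:low}

The reason why $W$ helps is easiest to see at low frequency. Put $\hat C_k=Y_k/s$. The functional $q\mathcal G$ depends only on $(s,\hat C_1,\hat C_3)$, and it remains coercive at $s=0$ if $\hat C_k>0$. Its stationary point and its value $H(s,\hat C)=s(Z-R)$ are therefore holomorphic near such a point. At $s=0$, $a$ vanishes, $i$ is the piecewise linear function $i_0=\min(x,1,3-x)$, and
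\begin{equation}\label{H0}
H(0,\hat C)=1/\hat C_1+1/\hat C_3 .
\end{equation}

Set $\lambda_2=0$ and $\bar\lambda=\sum_k\lambda_k\gamma_k/\sum_k\gamma_k$, and let $\Lambda(x)=\int_0^x(\lambda-\bar\lambda)\gamma$. Since $\int_0^3\gamma m\,dx=0$, \eqref{W} gives
\[
W=\int_0^3\Lambda_xm\,dx=\int_0^3\Lambda\,d\,(i-a)\,dx .
\]
Expand $i=i_0+si_1+O(s^2)$ and $a=sa_1+O(s^2)$. The function $a_1$ solves $(a_{1,x}/\gamma)_x=-d\,i_0$, so it does not depend on $\hat C$. On $\Omega_1$, $i_1$ vanishes at both ends and $i_{1,xx}=\hat C_1((\rho+r+d)x-\rho)$. Multiplying by $(x^3-x)/6$ and integrating gives
\[
\int_0^1x\,i_1\,dx=\hat C_1\,\frac{7\rho_1-8r_1-8d_1}{360}.
\]
The cathode is symmetric, but there $\Lambda=-(\lambda_3-\bar\lambda)\gamma_3(3-x)$. This proves the following.

\begin{prop}\label{prop:low}
Suppose the differential capacities $Q_k=\lim_{s\downarrow0}Y_k(s)/s$ are finite. Then, as $s\downarrow0$,
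\begin{align*}
sZ&=1/Q_1+1/Q_3+o(1),\\
W&=W_0+s(\alpha_0-\alpha_1Q_1+\alpha_3Q_3)+o(s),
\end{align*}
where $W_0$ and $\alpha_0$ depend only on $(\theta,\lambda)$, and
\[
\alpha_k=(\lambda_k-\bar\lambda)\gamma_kd_k(8r_k+8d_k-7\rho_k)/360 .
\]
\end{prop}

If $(\theta,\lambda)$ is known and $\alpha_1\alpha_3>0$, these two relations determine $Q_1$ and $Q_3$, because $Q_3$ decreases with $Q_1$ along the first. The rest of this section recovers $(\theta,\lambda)$ and the whole of both admittances.

\subsection{High-frequency range: The blocking cell}

A cell with $y_1=y_3=0$ is called \emph{blocking}. Its response is computed first. In one electrode, with the index $k$ dropped, let
\[
M=\begin{pmatrix}\rho+r+d&-d\\-d&d\end{pmatrix},\qquad N=\begin{pmatrix}\sqrt C&0\\0&\sqrt\gamma\end{pmatrix}.
\]
The matrix $NMN$ is positive definite and not diagonal. It therefore has eigenvalues $\ell_\pm^2$ with $0<\ell_-<\ell_+$, and orthonormal eigenvectors $o_\pm$ with no zero entry. For $\mu\in\{-,+\}$, first-order perturbation gives
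\[
\ell_\mu':=\partial\ell_\mu/\partial C=\ell_\mu(o_\mu)_1^2/(2C)>0 .
\]
Define $v_\mu=o_\mu^\top N^{-1}(1,1)^\top$ and $w_\mu=o_\mu^\top N^{-1}(0,1)^\top$. Summing over $\mu$,
\begin{equation}\label{sums}
\begin{aligned}
\textstyle\sum v_\mu^2&=1/C+1/\gamma,&\textstyle\sum\ell_\mu^2v_\mu^2&=\rho+r,\\
\textstyle\sum v_\mu w_\mu&=1/\gamma,&\textstyle\sum\ell_\mu^2v_\mu w_\mu&=0,\\
\textstyle\sum w_\mu^2&=1/\gamma,&\textstyle\sum\ell_\mu^2w_\mu^2&=d .
\end{aligned}
\end{equation}
Put $n_\mu=\ell_\mu w_\mu^2>0$ and $p_\mu=\ell_\mu v_\mu w_\mu$. The middle row gives
\begin{equation}\label{p}
p_\pm=\mp\frac{\ell_\pm\ell_\mp^2}{\gamma(\ell_+^2-\ell_-^2)},\qquad p_+<0<p_-+p_+ .
\end{equation}
For the separator, put $\ell_2=\sqrt{d_2\gamma_2}$ and $n_2=\ell_2/\gamma_2$. The vector $\ell=(\ell_2,\ell_{1-},\ell_{1+},\ell_{3-},\ell_{3+})$ lists the square roots of five time constants. The variable $z\in\mathbb C^5$ is indexed in the same way.

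Take $q>0$. In the coordinates $h_\mu=o_\mu^\top N^{-1}(i-\beta,a-\beta)^\top$, an electrode contributes $\sum_\mu\int(h_{\mu,x}^2/q+q\ell_\mu^2h_\mu^2)\,dx$ to $\mathcal G$. The separator contributes one such term, with $h=(a-1)/\sqrt{\gamma_2}$. With end values $h^0,h^1$, the minimum of the term with rate $\ell_\mu$ is $\ell_\mu E_\zeta(h^0,h^1)$, where $\zeta=e^{-\ell_\mu q}$ and
\[
E_\zeta(h^0,h^1)=\frac{(1+\zeta^2)\big((h^0)^2+(h^1)^2\big)-4\zeta h^0h^1}{1-\zeta^2}.
\]
The only remaining unknowns are $b_1=a(1)-1$ and $b_3=a(2)-1$. They minimise
\begin{align}\label{Q}
&n_2E_{z_2}(b_1,b_3)\\
&+\sum_{k,\mu}\ell_{k\mu}E_{z_{k\mu}}\big(-\beta_kv_{k\mu},\,(1-\beta_k)v_{k\mu}+b_kw_{k\mu}\big)\nonumber
\end{align}
at $z=e^{-\ell q}$. For general $z$, let $b_k(z)$ be the stationary point of \eqref{Q}, let $\Phi(z)$ be its stationary value, and let
\[
\Psi(z)=\lambda_1(1+b_1(z))-\lambda_3(1+b_3(z)).
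\]
These functions are rational, and holomorphic near $z=0$. The blocking cell has $q(Z-R)=\Phi(e^{-\ell q})$ and $q^2W=\Psi(e^{-\ell q})$.

For a general cell, regard
\[
\mathcal F(q,P)=\big(q(Z-R),\,q^2W\big)
\]
as a function of independent variables $q$ and $P=(P_1,P_3)$. It depends on the cell only through $(\theta,\lambda)$.

\begin{lem}\label{lem:hf}
There is $\eta_0$ such that, on the set $\re q>\eta_0$, $|P_1|,|P_3|<1$, the map $\mathcal F$ is holomorphic and bounded, and uniformly
\[
\mathcal F(q,P)=(\Phi,\Psi)\big(e^{-\ell_2q},\,(e^{-\ell_{k\mu}q-\ell'_{k\mu}P_k})_{k,\mu}\big)+O(|q|^{-1}).
\]
\end{lem}

\begin{pf}
For real arguments, $\mathcal F$ is given by the blocking formula with $C_k$ replaced by $\hat C_k=C_k+P_k/q$. The eigenvalues are simple, so $\ell$, $\Phi$ and $\Psi$ extend holomorphically to $(z,\hat C)$ near $(0,C)$. Moreover,
\[
q\,\ell_{k\mu}(\hat C_k)=\ell_{k\mu}q+\ell'_{k\mu}P_k+O(|q|^{-1}).
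\]
For large $\eta_0$, the point $(e^{-q\ell(\hat C)},\hat C)$ stays in a small closed polydisc about $(0,C)$, and $X_k\in\HH$. Both $\mathcal F$ and the formula are then holomorphic on the stated convex set. They agree at its real points, and so everywhere. Replacing $\hat C$ by $C$ in the coefficients costs $O(|q|^{-1})$. \qed
\end{pf}

At $P=0$, the leading term in Lemma~\ref{lem:hf} has Jacobian determinant $J(e^{-\ell q})$ with respect to $P$, where
\[
J=\mathcal D_1\Phi\,\mathcal D_3\Psi-\mathcal D_3\Phi\,\mathcal D_1\Psi,\quad\mathcal D_k=\sum_\mu\ell'_{k\mu}z_{k\mu}\frac{\partial}{\partial z_{k\mu}}.
\]

\subsection{Regular transport parameters}

\begin{defn}
The vector $\theta$ is \emph{regular} if both of the following hold.
\begin{itemize}
\item[(R1)] If $\theta^*\in(0,\infty)^{13}$ has $R^*=R$ and $\Phi^*(e^{-\ell^*q})=\Phi(e^{-\ell q})$ for all large real $q$, then $\theta^*$ is $\theta$ or its mirror image.
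\item[(R2)] For each $\lambda\ne0$, neither $\Psi(e^{-\ell q})$ nor $J(e^{-\ell q})$ vanishes for all large real $q$.
\end{itemize}
\end{defn}

Regularity does not involve the materials. The next result shows that it is generic. Its use of rationally independent lengths is borrowed from the inverse problem for quantum graphs (\cite{gutkin}).

\begin{prop}\label{prop:reg}
If the five entries of $\ell$ are linearly independent over $\mathbb Q$, then $\theta$ is regular. The regular vectors contain an open subset of $(0,\infty)^{13}$ whose complement has measure zero.
\end{prop}

\begin{pf}
\emph{Step 1: Taylor coefficients, for any $\theta$.} At $z_2=0$, \eqref{Q} splits into one quadratic $A+2Bb+\Delta b^2$ for each electrode. Here $A$ is a function of $z_-$ plus a function of $z_+$, and
\begin{align*}
B&=\sum_\mu p_\mu\frac{(1-\beta)(1+z_\mu^2)+2\beta z_\mu}{1-z_\mu^2},\\
\Delta&=n_2+\sum_\mu n_\mu\frac{1+z_\mu^2}{1-z_\mu^2}.
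\end{align*}
Thus $b=-B/\Delta$, and the electrode contributes $A-B^2/\Delta$ to $\Phi$. The part of this that is odd in both $z_-$ and $z_+$ is
\begin{equation}\label{odd}
-\frac{8\beta^2p_-p_+\,z_-z_+}{(1-z_-^2)(1-z_+^2)\,\Delta}.
\end{equation}
Let subscripts on $\Phi$ and $\Psi$ denote partial derivatives at $z=0$, and put $\Delta^0=n_2+n_-+n_+$. By \eqref{p},
\[
b(0)=-(1-\beta)(p_-+p_+)/\Delta^0<0 .
\]
Differentiating \eqref{Q} at its stationary point, and using $\ell_\mu v_\mu^2=p_\mu^2/n_\mu$, gives
\begin{subequations}
\begin{align}
\Phi_2&=-4n_2b_1(0)b_3(0)<0,\\
\Phi_{k\mu}&=4\beta(1-\beta)\,p_\mu\Big(\frac{p_\mu}{n_\mu}-\frac{p_-+p_+}{\Delta^0}\Big)>0 .\label{Phi1}
\end{align}
\end{subequations}
For $\mu=+$, both $p_+$ and the bracket are negative. For $\mu=-$, both are positive, since $p_->p_-+p_+>0$ and $n_-<\Delta^0$. Also,
\begin{equation}\label{Psi1}
\Psi_{1\mu}=-\frac{2\lambda_1\beta_1p_{1\mu}}{\Delta_1^0},\qquad\Psi_{3\mu}=\frac{2\lambda_3\beta_3p_{3\mu}}{\Delta_3^0}.
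\end{equation}

\emph{Step 2: matching the variables.} Let $\ell$ be rationally independent, and let $\theta^*$ satisfy the hypothesis of (R1). Expand both sides as Dirichlet series in $q$. Distinct monomials of $\Phi$ give distinct exponents. By Step 1, each entry of $\ell$ occurs as an exponent. Hence $\ell=T\ell^*$ for a matrix $T$ of non-negative integers, and $\ell^*$ is also rationally independent. By symmetry $\ell^*=T^*\ell$, so $TT^*$ is the identity and $T$ is a permutation matrix. It follows that $\Phi=\Phi^*$ after permuting the variables.

The separator variable is the only one with a negative first derivative. Two of the others belong to the same electrode exactly when their mixed second derivative at $0$ is non-zero, by \eqref{odd} and the splitting at $z_2=0$. Within an electrode, $\ell_-<\ell_+$. So, after mirroring $\theta^*$ if necessary, $\ell^*=\ell$ and $\Phi^*=\Phi$.

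\emph{Step 3: recovering $\theta$ from $\ell$, $\Phi$ and $R$.} Work in one electrode. The function \eqref{odd} gives $\Delta/(\beta^2p_-p_+)$, and hence
\[
n_-/n_2,\qquad n_+/n_2,\qquad\beta^2p_-p_+/n_2 .
\]
By \eqref{sums}, $1/(\gamma n_2)=\sum_\mu n_\mu/(n_2\ell_\mu)$ is then known. So \eqref{p} gives $p_\pm/n_2$, and therefore $\beta^2n_2$. Next, \eqref{Phi1} equals $\beta(1-\beta)n_2$ times a known positive number. These two quantities give $\beta$ and $n_2$. Now $\gamma$, $n_\mu$ and $p_\mu$ are known, and so are $w_\mu^2=n_\mu/\ell_\mu$ and $v_\mu^2=p_\mu^2/(n_\mu\ell_\mu)$. Then \eqref{sums} gives $C$, $d$ and $\rho+r$, and $\rho=\beta(\rho+r)$. Finally, $\gamma_2=\ell_2/n_2$, $d_2=\ell_2n_2$, and $R$ gives $R_0$. This proves (R1).

\emph{Step 4: (R2).} By independence, it suffices to show that the power series $\Psi$ and $J$ are non-zero when $\lambda\ne0$. For $\Psi$ this follows from \eqref{Psi1}. The coefficient of $z_{1\mu}z_{3\mu'}$ in $J$ is
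\[
\ell'_{1\mu}\ell'_{3\mu'}\big(\Phi_{1\mu}\Psi_{3\mu'}-\Phi_{3\mu'}\Psi_{1\mu}\big).
\]
If all four such coefficients vanish, the four ratios $\Psi_{k\mu}/\Phi_{k\mu}$ are equal. But if $\lambda_k\neq0$, the two ratios of electrode $k$ have opposite signs, by \eqref{p}, \eqref{Phi1} and \eqref{Psi1}.

\emph{Step 5: genericity.} A non-trivial rational relation between the entries of $\ell$ is a real-analytic equation in $\theta$. It does not hold identically. Indeed, the entries belonging to each layer can be scaled separately, and $\ell_{k-}/\ell_{k+}\to0$ as $C_k\to0$. So the non-regular set has measure zero.

The functions $\ell$, $\Phi$, $\Psi$ and $J$ are semialgebraic in $(\theta,\lambda,z)$ for $z\in[0,1)^5$. Hence (R1) and (R2) are first-order conditions in the real field with exponentiation, which is o-minimal (\cite{wilkie}). In an o-minimal expansion of the real field, a definable null set has less than full dimension, and its closure has the same dimension (\cite{vdd}, Chapter 4). The closure of the non-regular set is therefore null. \qed
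\end{pf}

\subsection{Combined analysis}

On the imaginary $s$-axis, the terms $e^{-\ell q}$ are exponentially small and are masked by the unknown materials. On a line $q=\eta+\mathrm i\omega$, they keep a constant size while the materials fade, by \eqref{Pdecay}. This leads to the main result.

\begin{thm}\label{thm:main}
Let $(\theta,\lambda,y_1,y_3)$ be a cell with regular $\theta$ and any materials of the form \eqref{y}.
\begin{itemize}
\item[(a)] If any other cell, regular or not, has the same $Z$ on a band, then $\theta^*$ is $\theta$ or its mirror image.
\item[(b)] $W\not\equiv0$ if and only if $\lambda\neq0$. In that case, the cell is globally identifiable from $(Z,W)$. In particular, up to the mirror image, the data determine $y_1$, $y_3$ and the transfer functions from $I$ to $\phi$, $m$, $i$ and $j$ at every depth.
\item[(c)] If $\lambda\ne0$, the matrix $\partial(Z,W)/\partial(Y_1,Y_3)$, evaluated at $(s,Y_1(s),Y_3(s))$, is invertible except at isolated points of $\mathbb C\setminus(-\infty,0]$.
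\end{itemize}
\end{thm}

\begin{pf}
One fact is used repeatedly. An absolutely convergent series $f(\omega)=\sum_Lf_Le^{-\mathrm iL\omega}$ with distinct real $L$ cannot tend to zero as $\omega\to\infty$ unless every $f_L$ vanishes. This is because $f_L$ is the mean value of $f(\omega)e^{\mathrm iL\omega}$ on $(0,\infty)$.

\emph{Transport and gains.} Take two cells with the same $Z$. By Lemma~\ref{lem:hf}, $Z(s)\to R$ as $s\to+\infty$, so $R^*=R$. Fix $\eta$ large enough for both cells, and put $q=\eta+\mathrm i\omega$. By Lemma~\ref{lem:hf} and \eqref{Pdecay}, as $\omega\to\infty$,
\begin{equation}\label{limit}
\big(q(Z-R),\,q^2W\big)-(\Phi,\Psi)(e^{-\ell q})\to0 ,
\end{equation}
and likewise for the second cell. Hence $\Phi(e^{-\ell q})-\Phi^*(e^{-\ell^*q})$ tends to zero on the line, so this Dirichlet series vanishes identically. Now (R1) gives (a).

By \eqref{limit} and (R2), $W\equiv0$ forces $\lambda=0$. The converse follows from \eqref{W}. Suppose now that $\lambda\neq0$ and that the cells also share $W$. Mirror the second cell if necessary, so that $\theta^*=\theta$. Since $\Psi$ is linear in $\lambda$, \eqref{limit} and (R2) applied to $\lambda-\lambda^*$ give $\lambda^*=\lambda$.

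\emph{Separation of the materials.} The two cells now share the map $\mathcal F$, and
\[
\mathcal F(q,P(q))=\mathcal F(q,P^*(q)).
\]
By Lemma~\ref{lem:hf} and Cauchy's estimates,
\[
\det\partial_P\mathcal F(q,0)=J(e^{-\ell q})+O(|q|^{-1}).
\]
By (R2), $J(e^{-\ell q})$ does not tend to zero on the line. So there are $\delta>0$ and an open set $\mathcal O$ of values of $\omega$, unbounded above, on which this determinant exceeds $\delta$ in modulus.

The maps $\mathcal F(q,\cdot)$ are uniformly bounded on the unit bidisc, so their first and second derivatives are uniformly bounded near $0$. There is therefore a bidisc about $0$, independent of $\omega\in\mathcal O$, on which
\[
\big\|\partial_P\mathcal F(q,0)^{-1}\partial_P\mathcal F(q,P)-\mathrm{Id}\big\|\le\tfrac12 .
\]
On this bidisc, $\mathcal F(q,\cdot)$ is injective and has an invertible derivative. By \eqref{Pdecay}, both $P(q)$ and $P^*(q)$ lie in it for all large $\omega\in\mathcal O$. Thus $P=P^*$ on a line segment, and hence on $\HH$. The internal transfer functions then agree by Lemma~\ref{lem:var}, which proves (b).

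The same argument shows that the holomorphic function $\det\partial_P\mathcal F(q,P(q))$ on $\HH$ is non-zero somewhere. This proves (c). \qed
\end{pf}

By (c), once $(\theta,\lambda)$ is known, the two admittances at a non-exceptional frequency are locally analytic functions of the two measurements at that frequency. The full inverse problem is also continuous under a priori bounds.

\begin{cor}\label{cor:cont}
Let a cell have regular $\theta$ and $\lambda\ne0$. Consider a sequence of cells whose transport parameters lie in a compact subset of $(0,\infty)^{13}$ and whose gains and conductances $g_k$ are bounded. If their transfer functions converge to $(Z,W)$ pointwise on a band then, after mirroring some of them, their parameters converge to $(\theta,\lambda)$ and their admittances converge locally uniformly to $y_1,y_3$.
\end{cor}

\begin{pf}
Any subsequence has a further subsequence along which the parameters converge and the measures converge weakly on $[0,\infty]$. The kernel in \eqref{y} vanishes at $\xi=\infty$, so the admittances converge locally uniformly to functions of the form \eqref{y}. By Lemma~\ref{lem:var}, the limiting cell has data $(Z,W)$ on the band. By Theorem~\ref{thm:main}(b), it is the given cell or its mirror image. \qed
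\end{pf}

\section{Cells with the same impedance}

The second output cannot be dropped. If the electrode impedances simply added, one could move a term from one to the other. Here they interact through the salt, so the exchange is made along a level set of $G$ instead. Let $\nu_k'$ be the density of the absolutely continuous part of $\nu_k$. A material is called \emph{broad} if
\begin{equation}\label{krein}
\int_0^\infty\frac{\log\nu_k'(\omega^2)}{1+\omega^2}\,d\omega>-\infty .
\end{equation}
This is a form of Krein's condition from the moment problem (\cite{akhiezer}). It holds for any material containing a log-normal population of well-mixed particles, however small.

\begin{thm}\label{thm:twins}
Let $\theta$ be arbitrary and $0<\epsilon\le\frac12$. Call a cell a \emph{twin} of a given one if it has the same $\theta$, the same $Z$ at every frequency, and $(1-\epsilon)\nu_k\le\nu_k^*\le(1+\epsilon)\nu_k$ for $k=1,3$.
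\begin{itemize}
\item[(a)] If both materials are broad, each holomorphic $h$ on $\HH$ that is real on $(0,\infty)$ and satisfies $|h|<1$ gives a twin. Different $h$ give different $y_1^*$.
\item[(b)] If both materials have the Randles form
\[
\frac1{y_k}=\frac1{g_k}+\frac{\sigma_k}{\sqrt s}+\frac1{(Q_k-C_k)s},
\]
with $g_k,\sigma_k,Q_k-C_k>0$, then there are twins for which $Q_1^*$ takes every value in an open interval about $Q_1$.
\end{itemize}
\end{thm}

\begin{pf}
By Lemma~\ref{lem:var}, $S=1/(1+G)$ is holomorphic on $\HH^3$ and $|S|\le1$. For fixed $q$, consider the complex-time flow
\begin{equation}\label{flow}
\frac{dX_1}{d\tau}=\frac{\partial S}{\partial X_3},\qquad\frac{dX_3}{d\tau}=-\frac{\partial S}{\partial X_1},
\end{equation}
started at $X_k(0)=C_kq+P_k(q)$. It conserves $S$, and hence $Z$. On the bidisc $|X_k-X_k(0)|\le\epsilon\re P_k(q)$, Cauchy's estimate gives $|\partial S/\partial X_k|\le2/\re P_k(q)$. The solution therefore exists, is holomorphic in $(q,\tau)$, and stays in this bidisc whenever
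\begin{equation}\label{tau}
|\tau|<\tfrac\epsilon2\re P_1(q)\re P_3(q).
\end{equation}
Given a holomorphic $\tau(q)$ that is real for real $q$, set $P_k^*(q)=X_k(\tau(q))-C_kq$. This gives a twin provided that $P_k^*$ is holomorphic on $\HH$ and
\begin{equation}\label{dom}
|\re(P_k^*-P_k)|\le\epsilon\re P_k .
\end{equation}
Indeed, the Herglotz measure of the positive harmonic function $\re P_k^*$ then lies between $1-\epsilon$ and $1+\epsilon$ times that of $\re P_k$. Since $P_k^*$ is real on the real axis, this measure is even and $P_k^*$ has the form \eqref{P}.

(a) By \eqref{P}, $\re P_k$ is at least the Poisson integral of $\pi|\omega|\nu_k'(\omega^2)$. By \eqref{krein}, there is an outer function $O_k$ on $\HH$ with this boundary modulus, positive on $(0,\infty)$. Jensen's inequality gives $|O_k|\le\re P_k$. Thus $\tau=\frac\epsilon2hO_1O_3$ satisfies \eqref{tau}, which implies \eqref{dom}. For real $q$ and $\tau$, the flow is real and $\partial S/\partial X_3>0$ by Lemma~\ref{lem:var}. So $P_1^*(q)$ is strictly increasing in $h(q)$, and different $h$ give different $y_1^*$.

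(b) Here $1/P_k=q/g_k+\sigma_k+1/((Q_k-C_k)q)$. So $P_k$ has positive real part and $qP_k\to g_k$ at infinity, which gives the form \eqref{P}. Taking real parts shows that, for each $\delta>0$, there is $c_\delta>0$ such that on $\HH$
\begin{equation}\label{lower}
\re P_k\ge
\begin{cases}
c_\delta|q|^{-2},&|q|\ge\delta,\\
c_\delta(\re q+|q|^2),&|q|\le2\delta .
\end{cases}
\end{equation}
Take $\tau=\vartheta q/(1+q)^5$ with $\vartheta$ real. For $|q|\ge\delta$ and small $\vartheta$, \eqref{tau} holds.

Near $q=0$, use $\hat C_k=X_k/q$ and the time $\hat\tau=\tau/q$. By Section~\ref{sec:low}, $S=q/(q+H(q^2,\hat C))$, so \eqref{flow} becomes
\[
\frac{d\hat C_1}{d\hat\tau}=\frac{\partial}{\partial\hat C_3}\frac1{q+H},\qquad\frac{d\hat C_3}{d\hat\tau}=-\frac{\partial}{\partial\hat C_1}\frac1{q+H}.
\]
The initial values are holomorphic at $q=0$, where they equal $Q_k$. By \eqref{H0}, the vector field is holomorphic near $(0,Q_1,Q_3)$. So, for small $\delta$ and $\vartheta$, $(P_k^*-P_k)/q$ is holomorphic and $O(|\vartheta|)$ on the disc $|q|<3\delta$, and is real for real $q$. Hence
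\[
|\re(P_k^*-P_k)|=O(|\vartheta|)(\re q+|q|^2)
\]
for $q\in\HH$ with $|q|\le2\delta$. By \eqref{lower}, this gives \eqref{dom} there for small $\vartheta$. The two constructions solve the same initial value problem where they overlap, so together they define a twin. Finally, at $q=0$ and $\vartheta=0$, \eqref{H0} gives $dQ_1^*/d\vartheta=\partial(1/H)/\partial\hat C_3>0$. \qed
\end{pf}

After a small charge has been passed, the anode potential settles at a shift of $1/Q_1$ per unit charge. The twins in (b) thus disagree about the anode potential even at rest, although no impedance measurement at that operating point can distinguish them.

\section{Nonlinear material properties}\label{sec:nl}

In this section $\theta$ is regular, $\lambda\ne0$, and the electrodes have been labelled, for instance through \eqref{label}.

\subsection{Open circuit potentials and size distributions}

Suppose $(Z,W)$ is known at every rest state along a slow discharge, with finite $Q_k$. Theorem~\ref{thm:main} gives $Q_k$ and $g_k=y_k(\infty)$ at each state. The derivatives of the anode and cathode OCPs with respect to discharged charge are $1/Q_1$ and $-1/Q_3$. Together with the open circuit voltage, they determine both OCP curves over that range, up to one common additive constant. No terminal experiment can fix this constant, since it can be absorbed into $\phi_e$.

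Suppose further that an electrode consists of Fickian spheres of one material, with radii bounded away from zero and a negative OCP slope. Let $\varpi$ be the area-weighted probability distribution of $\tau=\text{radius}/\sqrt{\text{diffusivity}}$. Then, for a constant $b_0>0$,
\[
1-\frac{y_k(q^2)}{g_k}=\int\frac{b_0\,d\varpi(\tau)}{q\coth(\tau q)-\tau^{-1}+b_0}.
\]
As $q\to+\infty$, the right side has the asymptotic series $b_0\sum_{n\ge0}q^{-n-1}\int(\tau^{-1}-b_0)^n\,d\varpi$. This gives $b_0$ and every moment of the bounded variable $\tau^{-1}$, and hence $\varpi$. Full-cell data therefore determine this distribution for each electrode separately.

\subsection{Unknown nonlinear particle dynamics}

Finally, consider materials described by one surface potential $u$ at each depth,
\begin{equation}\label{nl}
j=f_k(\phi-u,u,c),\qquad u=\mathcal U_k[j],
\end{equation}
with $\phi$ and $u$ measured from rest. The kinetic law $f_k$ is smooth, vanishes when its first argument does, and has $\partial_1f_k=g_k>0$ at rest. The particle is a formal Volterra operator $\mathcal U_k[j]=\sum_{n\ge1}\mathcal U_{k,n}(j,\dots,j)/n!$. Its $n$th term maps $(e^{s_1t},\dots,e^{s_nt})$ to $\mathcal U_{k,n}(s_1,\dots,s_n)e^{(s_1+\dots+s_n)t}$, with a kernel that is symmetric and continuous on $(0,\infty)^n$. The admittance $y_k=g_k/(1+g_k\mathcal U_{k,1})$ is assumed to have the form \eqref{y}, with $Q_k$ finite. The standard DFN particle, with a smooth OCP of negative slope and a concentration-dependent diffusivity, is one example.

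Responses are defined by the growing exponential method (\cite{rugh}). Substitute $I=\sum_{l=1}^nI_le^{s_lt}$, with $s_l>0$, and expand in the amplitudes $I_l$. The $n$th \emph{kernel} of a signal is the coefficient of $I_1\cdots I_ne^{st}$, where $s=\sum_ls_l$. At each order this gives the linear problem \eqref{lin} with sources from lower orders, which is uniquely solvable.

\begin{thm}\label{thm:nl}
Consider two models \eqref{dfn}, \eqref{nl} as above, with regular $\theta$ and $\lambda\neq0$, that differ at most in $\mathcal U_1$ and $\mathcal U_3$. If the kernels of $V$ and $R_\Omega$ agree up to order $n$, then so do the kernels of $\mathcal U_1$ and $\mathcal U_3$, and those of $\phi$, $c$ and $j$ at every depth.
\end{thm}

\begin{pf}
For $n=1$, the separation step of Theorem~\ref{thm:main} gives $y_k^*=y_k$, and so $\mathcal U_{k,1}^*=\mathcal U_{k,1}$. Let $n\ge2$, assume agreement below order $n$, and put $e_k=\mathcal U_{k,n}^*-\mathcal U_{k,n}$. On subtracting the order-$n$ equations, all terms built from lower orders cancel. The difference solves the linearised equations with $I=0$ and
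\[
i_x=Y_k(s)\phi-y_k(s)\,e_k\prod_{l=1}^nj^{(1)}(x,s_l),
\]
where $j^{(1)}=y_k\phi^{(1)}$ is the first-order faradaic current. The difference between the output kernels is therefore $\mathsf M\,(e_1,e_3)^\top$, where the $2\times2$ matrix $\mathsf M$ is real-analytic on $(0,\infty)^n$.

Let $s_2,\dots,s_n\downarrow0$. By Section~\ref{sec:low}, the first-order current satisfies $i_{xx}=O(s_l)$ in each electrode. So, for $l\ge2$, $j^{(1)}(x,s_l)=(y_k/Y_k)\,i_x$ tends uniformly to the non-zero constant $\pm(1-C_k/Q_k)$. The source per unit $e_k$ then tends to a non-zero multiple of $\phi^{(1)}(x,s_1)$, which is the source produced by varying $Y_k$. Thus $\mathsf M$ tends to $\partial(-Z,W)/\partial(Y_1,Y_3)$ at $s_1$, times an invertible diagonal matrix.

By Theorem~\ref{thm:main}(c), this limit is invertible for some $s_1>0$. Hence $\det\mathsf M$ is non-zero on a dense set. There $e_1=e_3=0$, and continuity extends this to $(0,\infty)^n$. The source vanishes, so the internal kernels agree as well. \qed
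\end{pf}

\section*{Conclusions}

The coupled, linearised DFN model was analysed with both active materials unknown. For generic transport parameters, the impedance fixes those parameters up to exchanging the electrodes. For broad or Randles materials, it does not fix how the response divides between the electrodes. A non-zero response of the ohmic resistance removes this ambiguity for the same generic parameters, and determines the small-signal internal state without a reference electrode.

These are structural results. They require uniform layers, a constant temperature and transference number, and ideal double layers, so constant phase elements and films in series with the double layer are not covered. The nonlinear result concerns Volterra kernels, with the kinetics and cell-scale laws fixed. The recovery of $\theta$ uses analytic continuation, and Corollary~\ref{cor:cont} gives no rate of convergence. The signal $W$ will also be weak near a maximum of the conductivity, and no experiment has been carried out. A natural first test is to measure the two low-frequency quantities of Proposition~\ref{prop:low} on a cell with known transport parameters, and to compare the resulting electrode capacities with three-electrode data.

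\end{document}
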